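# Optimal regret in asynchronous multiplayer bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous multiplayer bandits, $M$ players are assigned to $K\le M$ arms, each player is active with probability $p$, and an arm pays only when exactly one of its players is active. Richard, Boursier and Perchet showed that the centralized regret is constant or logarithmic in the horizon $T$, and left open its dependence on $K$, $M$ and $p$. We address this question with Scouting Greedy, an index rule that is optimistic only about the first few players of each arm. One tuning improves their main bound. When all arms are used and $Mp\le K/2$, its regret is $O(K/r)$ instead of $O(KM/r)$, where $r$ is the stability radius of the optimal assignment, and this order is optimal. A second tuning has bounded regret when all arms are used, attains the exact Bernoulli coefficient of $\log T$ otherwise, and has worst-case regret of order
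$$\min\big\{MpT,\ \sqrt{KMpT},\ KT^{1/3}+K\sqrt{pT}\big\}.$$
We prove that this is the minimax rate at every horizon when $K\ge3$ and $Mp\le K/20$.

## 1 Introduction

A bandit learner repeatedly chooses among arms with unknown means, and is judged by the reward it loses against an oracle. Multiplayer bandits model radio devices that share channels: several players choose at once, and those who collide earn nothing. In Internet of Things networks, devices outnumber channels but transmit rarely. This led Bonnefoi et al. (2017) and Dakdouk (2022) to asynchronous multiplayer multi-armed bandits (AMMAB). We study the centralized problem of Richard, Boursier and Perchet (2023), hereafter RBP.

**Notations.** We write $[K]=\{1,\dots,K\}$, $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The Bernoulli relative entropy is $\mathrm{kl}$, and $\mu_{(j)}$ is the $j$-th smallest coordinate of $\boldsymbol\mu$. The letters $C,c$ denote positive universal constants that may change between occurrences.

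**Setting and assumptions.** The learner knows $K\ge2$, $M$, $p\in(0,1)$ and $T$. Let $L=\lfloor-1/\log(1-p)\rfloor$. As in RBP, $K\le M\le KL$, and the learner picks at round $t$ an assignment $\mathbf M(t)$ in
$$\mathcal M=\Big\{\mathbf M\in\{0,\dots,L\}^K:\ \sum_kM_k=M\Big\}.$$
Each player is then active independently with probability $p$. The indicator $\eta_k(t)$ that arm $k$ has exactly one active player has conditional mean $g(M_k(t))$, where $g(m)=mp(1-p)^{m-1}$. The learner observes $\eta_k(t)$ and the reward $\eta_k(t)X_k(t)$. The $X_k(t)$ lie in $[0,1]$, have mean $\mu_k$, and are i.i.d. over time and independent of the activations. With $\mathbf M^*$ maximizing $\langle\boldsymbol\mu,g(\mathbf M)\rangle$ over $\mathcal M$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\big\langle\boldsymbol\mu,\ g(\mathbf M^*)-g(\mathbf M(t))\big\rangle .$$
Let $\mathcal S=\{k:M_k^*\ge1\}$ be the set of *used* arms, and let $\nu^*=K-|\mathcal S|$.

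**Contributions.** The main result of RBP, their Proposition 3.1, bounds the regret of their algorithm Cautious Greedy by a constant times
$$\frac{KM(\nu^*+1)}{r}+\sum_{j\le\nu^*}\frac{\log(KT)}{\Delta_{(j)}}+\big(M^2p(\nu^*+1)+1\big)\frac{\log(KT)}{\Delta^{(\nu^*)}}.\tag{1}$$
The gaps are recalled in Section 3.2. RBP also bound the worst-case regret of UCB by order $\sqrt{KMpT\log(KT)}$. They ask whether the dependence of (1) on $K,M,p$ can be improved. We obtain three results.

- **A sharper form of (1).** Proposition 3.1 replaces the first term by $K/r+\min\{K/p,M/r\}$ and divides the last by at least $M^2$. When $\nu^*=0$ and $Mp\le K/2$, the regret is $O(K/r)$. Lemma 4.1 matches this order.
- **The exact coefficient of $\log T$.** Proposition 3.2 attains it, and Lemma 4.2 gives the lower bound.
- **The minimax rate.** The algorithm of Proposition 3.2 also has worst-case regret $O(\Phi)$, which Lemma 4.3 matches, where
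$$\Phi=\min\big\{MpT,\ \sqrt{KMpT},\ KT^{1/3}+K\sqrt{pT}\big\}.$$

The rate $\Phi$ has four regimes, and the last two do not depend on $M$.

| Horizon | Order of $\Phi$ |
|---|---|
| $T\le K/(Mp)$ | $MpT$ |
| $K/(Mp)\le T\le (K/(Mp))^3$ | $\sqrt{KMpT}$ |
| $(K/(Mp))^3\le T\le p^{-3}$ | $KT^{1/3}$ |
| $T\ge p^{-3}$ | $K\sqrt{pT}$ |

## 2 Related work

**Asynchronous multiplayer bandits.** Dakdouk (2022) solved the offline problem by placing players one at a time, a procedure we reuse, and obtained regret $O(T^{2/3})$. The conference version of RBP (Richard et al., 2024) keeps the constant-or-logarithmic guarantee with $O(\log T)$ communications, and its minimax bound is $O(\sqrt{T\log T})$. The statement numbers and explicit bounds we quote are those of the 2023 preprint. Arroues-Paykin et al. (2026) study the offline problem with unequal activation probabilities and prove it NP-hard.

**Combinatorial and structured bandits.** Pairing wrong choices with optimal ones comes from matroid bandits (Kveton et al., 2014). Writing a loss as twice itself minus itself is used by Wang and Chen (2017). The coefficient in Lemma 4.2 is an instance of the theory of Graves and Lai (1997), for which generic algorithms exist (Combes et al., 2017; Degenne et al., 2020). Bounded regret under structure is studied by Lattimore and Munos (2014). Our contribution on this point is to attain the coefficient together with bounded regret and the minimax rate.

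**Shareable arms.** The closest algorithmic idea is due to Xu et al. (2023), who study selfish players splitting rewards evenly. They allocate by empirical means and explore unused arms by kl-UCB. Their coefficient of $\log T$ has the same form as ours, with an additive term cubic in the number of players. Their model and their regret differ from those of AMMAB.

**Minimax indices.** Our second index adapts kl-UCB (Garivier and Cappé, 2011), MOSS (Audibert and Bubeck, 2009; Degenne and Perchet, 2016) and kl-UCB++ (Ménard and Garivier, 2017). We borrow their peeling arguments.

**Resource allocation.** Fontaine et al. (2020), Bachoc et al. (2026) and Montanari et al. (2026) obtain fast rates from curvature when the budget is divisible. Here curvature produces the $T^{1/3}$ regime, which ends when the indivisibility of players starts to matter.

## 3 Scouting Greedy, an index algorithm for AMMAB

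Define the marginal gain
$$d(m)=g(m)-g(m-1)=p(1-p)^{m-2}(1-mp).$$
It is positive and decreasing on $[L]$, with $d(1)=p$. Call $(k,m)\in[K]\times[L]$ a *slot*, of value $\mu_kd(m)$. An assignment occupies the slots with $m\le M_k$, and $\mathbf M^*$ occupies the $M$ most valuable ones.

### 3.1 Description

An arm that keeps some players keeps producing observations, so errors about it correct themselves. Optimism is needed only to stop an arm from being deserted. We therefore apply it to the first $h$ players of each arm, the *scouts*.

Let $N_k(t)$ count the observations of arm $k$ before round $t$, and let $\tau_k(t)$ count the earlier rounds in which it had a player. Let $\hat\mu_{k,n}$ be the estimate after $n$ observations, with $\hat\mu_{k,0}=1$. Put $\hat\mu_k(t)=\hat\mu_{k,N_k(t)}$. The algorithm also uses upper estimates $U_k(t)\ge\hat\mu_k(t)$.

> **Algorithm 1 (Scouting Greedy).** At each round $t$:
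> 1. Give slot $(k,m)$ the index $d(m)U_k(t)$ if $m\le h$, and $d(m)\hat\mu_k(t)$ otherwise.
> 2. Place the $M$ players one by one, each on the arm whose next free slot has the largest index. Break ties by arm number.

Indices are nonincreasing along each arm, so every occupied slot has an index at least that of every free slot. We consider two tunings.

**Wide tuning.** Take $h=1$, and let $\hat\mu_{k,n}$ average the first $2^{\lfloor\log_2n\rfloor}$ observations. Set
$$\Lambda=\log(2K^2T^2),\qquad w(\tau)=\sqrt{\frac{6\Lambda}{p\tau+2\Lambda}},\qquad U_k(t)=\hat\mu_k(t)+5\tilde w(\tau_k(t)),$$
where $\tilde w$ is $w$ rounded up to an integer power of $1.1$. The two roundings only serve to make reassignments rare.

**KL tuning.** Take $h=\lceil\min\{M/K,\ T^{-1/3}/p\}\rceil$, and let $\hat\mu_{k,n}$ average all $n$ observations. With $f(x)=\log_+x+3\log(1+\log_+x)$ and $n=N_k(t)$, set
$$U_k(t)=\max\big\{u\in[\hat\mu_k(t),1]:\ n\,\mathrm{kl}(\hat\mu_k(t),u)\le f(hpt/n)\big\},$$
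and $U_k(t)=1$ if $n=0$. For $T\ge p^{-3}$ we have $h=1$, and the rule no longer depends on $T$.

### 3.2 Regret bounds

Suppose that $\mathbf M^*$ is unique. An unused arm would deserve a player if its mean exceeded
$$\theta=\min_{k\in\mathcal S}\mu_kd(M_k^*)/p .$$
Its gap is $\delta_k=\theta-\mu_k>0$.

Let $\mathcal M_\nu$ be the set of assignments with at most $\nu$ empty arms. For $k\in\mathcal S$, let $\rho_k$ be the largest $x\le1$ such that $\mathbf M^*$ remains a maximizer over $\mathcal M$ when $\mu_k$ alone moves by at most $x$ in $\mathbb R$. Define $r_k$ in the same way with $\mathcal M_{\nu^*}$ in place of $\mathcal M$.

The quantities in (1) are the following.

- $\Delta_{(j)}=\mu_{(\nu^*+1)}-\mu_{(j)}$.
- $\Delta^{(\nu^*)}$ is the smallest one-round regret in $\mathcal M_{\nu^*-1}$, and is infinite if $\nu^*=0$.
- $r$ is the smallest sup-norm perturbation of $\boldsymbol\mu$ that changes the maximizer over some $\mathcal M_\nu$ with $\nu\le\nu^*$. We cap it at $1$, as the proof in RBP implicitly does. Thus $r\le r_k$ for all $k\in\mathcal S$.

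Finally, for $k\in\mathcal S$, let
$$B_k(x)=\frac1{M_k^*x}+\min\Big\{\frac1p,\frac{M_k^*}{x}\Big\}.$$

**Proposition 3.1 (Wide tuning).** *If $\mathbf M^*$ is unique, then*
$$R_T\le C\sum_{k\in\mathcal S}B_k(r_k)+C\sum_{k\notin\mathcal S}\frac{\log(KT)}{\delta_k}.\tag{2}$$
*In particular,*
$$R_T\le C\bigg[\frac Kr+\min\Big\{\frac Kp,\frac Mr\Big\}+\sum_{j\le\nu^*}\frac{\log(KT)}{\Delta_{(j)}}+\frac{p\nu^*\log(KT)}{\Delta^{(\nu^*)}}\bigg],\tag{3}$$
*and $R_T\le CK/r$ if $\nu^*=0$ and $Mp\le K/2$. The assignment changes at most $CK\log(2T)$ times.*

Up to a universal constant, (3) is at most (1) on every instance and at every horizon.

**Proposition 3.2 (KL tuning).**

*(a) On every instance, $R_T\le C\Phi$.*

*(b) If $\mathbf M^*$ is unique, then*
$$R_T\le C\bigg[\frac Kp+\sum_{k\in\mathcal S}\frac1{M_k^*\rho_k}+\sum_{k\notin\mathcal S}\frac{\log(e+pT\delta_k^2)}{\delta_k}\bigg].$$
*Without uniqueness, $R_T=O(\log T)$ still holds on each fixed instance.*

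*(c) If $\mathbf M^*$ is unique, then*
$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le\sum_{k\notin\mathcal S}\frac{\theta-\mu_k}{\mathrm{kl}(\mu_k,\theta)}.$$

Two tunings are necessary. Appendix B.3 shows that no algorithm satisfies both (3) and $R_T\le C\Phi$.

*Proof sketch (full proofs in Appendix A).* By concavity of $g$, an arm with $j$ misplaced players is charged only when its estimation error exceeds a threshold of order $\text{gap}+\mu_kp(j-1)$. This splits the regret into one-arm terms. We sum each term over observations instead of rounds, so that a crowded arm benefits from its faster feedback. The variance is at most $\mu_k$, which compensates for the factor $\mu_k$ in the threshold. In the worst case, $h$ scouts cost $\sqrt{hpT}$ per arm, while recovering from an underestimate costs $1/(hp)$. Balancing the two gives $T^{1/3}$.

## 4 Lower bounds

All instances in this section have independent Bernoulli rewards. The first lemma concerns the constant term.

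**Lemma 4.1 (Lower bound for $\nu^*=0$).** *Let $K\ge3$, let $m\ge1$ be an integer with $(m+1)K\le M\le K/(20p)$, and let $0<r_0\le p/96$. For every algorithm and horizon, some instance has $\min_kM_k^*\ge m$, $r\ge r_0$, $\min_k\rho_k\ge r_0$ and*
$$R_T\ge c\min\Big\{Kpr_0T,\ \frac K{mr_0}\Big\}.$$

With $m=1$, this shows that $K/r$ is the optimal order. In particular, the $\log K$ dependence known under full information is out of reach. For general $m$, the lemma matches (2) when $r_0\le p/m$ and $T$ is large.

Call an algorithm *uniformly good* if $R_T=o(T^\alpha)$ for every $\alpha>0$ on every Bernoulli instance. The KL tuning is uniformly good by Proposition 3.2(b).

**Lemma 4.2 (Lower bound for $\nu^*>0$).** *If $\boldsymbol\mu\in(0,1)^K$ and $\mathbf M^*$ is unique, every uniformly good algorithm satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\sum_{k\notin\mathcal S}\frac{\theta-\mu_k}{\mathrm{kl}(\mu_k,\theta)}.$$

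This corrects one point of RBP. Their Lemma 3.2 is used to absorb the last term of (1) into the second, and that is not possible. Take $K=M=2$, $p=1/4$ and $\boldsymbol\mu=(1/2,1/4-x)$ with $x$ small. Then $\mathbf M^*=(2,0)$, $\theta=1/4$ and $\Delta_{(1)}>1/4$. However, $\Delta^{(1)}=x/4$, and the coefficient above has order $1/x$. We therefore compare with (1) itself.

**Lemma 4.3 (Minimax lower bound).** *Let $K\ge3$ and $K\le M\le K/(20p)$. For every algorithm and horizon, some instance has $R_T\ge c\Phi$.*

Some restriction on $M$ is needed, since $M=KL$ leaves a single assignment and no regret.

*Proof sketch (full proofs in Appendix B).* Lemma 4.2 is a standard change of measure. For the other two, we hide a set of better arms among two thirds of the arms. The remaining arms have known means and absorb the spare players. Borrowing these players speeds up learning, but has a cost that we compute by putting a price on each player. Varying the number of hidden arms and their advantage yields all four regimes.

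## 5 Conclusion, open problems and future work

Restricting optimism to a few players per arm gives the optimal order of the constant term, the exact logarithmic coefficient and the minimax rate of centralized AMMAB. We did not optimize the universal constants or run experiments.

The upper bounds hold for all loads, but Lemmas 4.1 and 4.3 leave out $K=2$ and $Mp>K/20$. How the minimax regret vanishes as $M$ approaches $KL$ is open. The wide tuning reassigns players rarely, but we do not count the cost of reporting observations as Richard et al. (2024) do. Sharp rates under such costs, without a central entity, or with unequal activation probabilities remain to be found.

## Appendix A. Analysis of Scouting Greedy

We often omit the argument $t$. When the arm $k$ is fixed, we write $n=N_k(t)$ and $D_n=|\hat\mu_{k,n}-\mu_k|$. The successive observations of each arm are realized as an infinite i.i.d. sequence.

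### A.1 Useful bounds

**Lemma A.1.** *We have $\lfloor1/p-1\rfloor\le L<1/p$. For $1\le m\le L$,*
$$\max\{p,mp/3\}\le g(m)\le mp,\qquad p(1-mp)^2\le d(m)\le p.$$
*For $1\le m<L$, we have $p^2/3\le d(m)-d(m+1)\le2p^2$.*

*Proof.* Use $p<-\log(1-p)\le p/(1-p)$, the bound $(1-p)^m\ge\max\{1/e,1-mp\}$ for $m\le L$, and the identity
$$d(m)-d(m+1)=p^2(1-p)^{m-2}\big(2-(m+1)p\big).\qquad\square$$

In particular, one round costs at most $Mp\le K$. Comparison with integrals also gives, for $A,y>0$,
$$\sum_{i\ge1}\big(\sqrt{A/i}-y\big)_+\le\frac Ay,\qquad\sum_{i\ge1}\sqrt{\frac{\log_+(A/i)}{i}}\le\sqrt{2\pi A}.\tag{4}$$

**Lemma A.2 (From rounds to observations).** *If $F_n\ge0$ is a function of the first $n$ observations of arm $k$, then*
$$\mathbb E\sum_tpM_k(t)F_{N_k(t)}\le3\sum_{n\ge0}\mathbb EF_n .$$
*For both tunings and all $y>0$, we also have $\sum_{n\ge1}\mathbb E(D_n-y)_+\le2\mu_k/y$.*

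*Proof.* Bound $pM_k$ by $3g(M_k)$. As in the UCB analysis of RBP, replace $g(M_k(t))$ by $\eta_k(t)$ inside the expectation. Each value of $N_k(t)$ occurs in at most one round with $\eta_k(t)=1$, which proves the first claim.

Let $S_n$ be a random walk with $S_0=0$ and i.i.d. steps of mean $-y$ and variance $\sigma^2$. The identity of Spitzer (1956) and the inequality of Kingman (1962) state that
$$\sum_{n\ge1}\frac{\mathbb E(S_n)_+}{n}=\mathbb E\sup_{n\ge0}S_n\le\frac{\sigma^2}{2y}.$$
Apply this to the steps $\pm(X_k-\mu_k)-y$, for which $\sigma^2\le\mu_k$. This gives the bound $\mu_k/y$ for ordinary averages.

Ordinary averages form a reverse martingale, so by Jensen's inequality their terms $\mathbb E(D_n-y)_+$ are nonincreasing in $n$. The wide tuning averages at least $\lceil n/2\rceil$ observations, and hence loses at most a factor $2$. $\square$

### A.2 Splitting the regret between arms

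Fix a round and an optimal $\mathbf M^*$. A slot $(k,m)$ is *surplus* if $M_k^*<m\le M_k$, and *missing* if $M_k<m\le M_k^*$. Arm $k$ has $j_k=|M_k-M_k^*|$ such slots, all of one kind. Define their errors by
$$\operatorname{err}(k,m)=\begin{cases}U_k-\mu_k&\text{surplus, }m\le h,\\ \hat\mu_k-\mu_k&\text{surplus, }m>h,\\ \mu_k-U_k&\text{missing, }M_k<h,\\ \mu_k-\hat\mu_k&\text{missing, }M_k\ge h.\end{cases}$$
Surplus and missing slots are equally many, so they can be paired. A surplus slot $(a,m)$ and a missing slot $(b,m')$ lie on different arms, and their *loss* is $\Gamma=\mu_bd(m')-\mu_ad(m)$. The losses of any pairing sum to the regret of the round.

Let $\Gamma_{ab}=\mu_bd(M_b^*)-\mu_ad(M_a^*+1)\ge0$ be the cost of moving one player from $b$ to $a$ in $\mathbf M^*$. Then
$$\Gamma=\Gamma_{ab}+\mu_a\big(d(M_a^*+1)-d(m)\big)+\mu_b\big(d(m')-d(M_b^*)\big),\tag{5}$$
and the three terms are nonnegative.

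The index of $(a,m)$ is at least that of the free slot $(b,M_b+1)$, which is at least $d(m')(\mu_b-\operatorname{err}(b,m'))$. Therefore
$$\Gamma\le d(m)\operatorname{err}(a,m)+d(m')\operatorname{err}(b,m').\tag{6}$$
Call $\boldsymbol\epsilon\in[0,1]^K$ *admissible* in this round if some pairing satisfies $\Gamma\ge\max\{d(m)\epsilon_a,d(m')\epsilon_b\}$ for all its pairs. The zero vector is always admissible.

**Lemma A.3 (Decomposition).** *Let $y_k(j)=\epsilon_k/8+\mu_kp(j-1)/48$, and define*
$$\phi_k=\sum_{m:\ (k,m)\text{ surplus or missing}}2d(m)\big(\operatorname{err}(k,m)-y_k(j_k)\big)_+ .$$
*If $\boldsymbol\epsilon$ is admissible, the regret of the round is at most $\sum_k\phi_k$.*

*Proof.* By (6), $\Gamma=2\Gamma-\Gamma$ is at most the sum of $2d\cdot\operatorname{err}-\Gamma/2$ over the two slots of the pair.

Number the surplus or missing slots of arm $k$ by $i=1,\dots,j_k$, moving away from $M_k^*$. By (5) and Lemma A.1, the pair containing the $i$-th slot $(k,m)$ has $\Gamma\ge\mu_kp^2(i-1)/3$. Together with admissibility, this gives
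$$\Gamma/2\ge d(m)\epsilon_k/4+\mu_kp^2(i-1)/12 .$$
The last terms sum to $\mu_kp^2j_k(j_k-1)/24$. Since $d\le p$, this is at least $\sum_m2d(m)\mu_kp(j_k-1)/48$. Sum over the arms and take positive parts. $\square$

We will repeatedly use that $\phi_k\le2pj_k(x-y_k(j_k))_+$ when all errors of arm $k$ are at most $x$. The *cost* of a set of rounds for arm $k$ means the expected sum of $\phi_k$ over those rounds.

**Lemma A.4 (Admissible gaps).** *Suppose $\mathbf M^*$ is unique, and take $\epsilon_k=\delta_k$ for $k\notin\mathcal S$. The choice $\epsilon_k=\rho_k$ on $\mathcal S$ is always admissible. The choice $\epsilon_k=r_k$ on $\mathcal S$ is admissible whenever $\mathbf M(t)\in\mathcal M_{\nu^*}$.*

*Proof.* Consider the first choice and any pair. If $a\notin\mathcal S$, then $\Gamma\ge p\theta-\mu_ad(m)\ge d(m)\delta_a$. If $a\in\mathcal S$, raising $\mu_a$ by $\rho_a$ does not make the move from $b$ to $a$ profitable. Hence $\Gamma\ge\Gamma_{ab}\ge\rho_ad(M_a^*+1)\ge\rho_ad(m)$.

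Lowering $\mu_b$ gives $\Gamma_{ab}\ge\rho_bd(M_b^*)$ in the same way. This implies $\rho_b\le\mu_b$, so (5) yields $\Gamma\ge\rho_bd(m')$.

If $\mathbf M(t)\in\mathcal M_{\nu^*}$, there are at least as many surplus first slots as missing first slots. Pair each missing first slot with a surplus first slot, and pair the rest arbitrarily. In every pair, $M_b^*=1$ now implies $M_a^*=0$. The move from $b$ to $a$ thus stays in $\mathcal M_{\nu^*}$, and the same argument applies with $r_k$. $\square$

**Lemma A.5 (Cost of a used arm while it is played).** *Let $h=1$, $k\in\mathcal S$ and $\epsilon_k\in(0,1]$. The rounds with $M_k\ge1$ cost at most $CB_k(\epsilon_k)$.*

*Proof.* In these rounds all errors are at most $D_n$. When $n=0$, missing slots have nonpositive error, so $\phi_k\le2pM_k$. These rounds cost at most $6\le6B_k(\epsilon_k)$ by Lemma A.2.

For $n\ge1$, the same lemma shows that rounds with $j_k\le AM_k$ and $y_k(j_k)\ge y$ cost at most $12A\mu_k/y$. Three cases cover all rounds with $j_k\ge1$.

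| Case | $A$ | $y$ | Cost at most |
|---|---|---|---|
| $j_k=1$ | $2/M_k^*$ | $\epsilon_k/8$ | $C/(M_k^*\epsilon_k)$ |
| $2\le j_k\le M_k^*/2$ | $1$ | $\epsilon_k/8+\mu_kp/48$ | $C\min\{1/p,1/\epsilon_k\}$ |
| $j_k\ge2,\ j_k>M_k^*/2$ | $M_k^*$ | $\epsilon_k/8+\mu_kpM_k^*/192$ | $C\min\{1/p,M_k^*/\epsilon_k\}$ |

Adding the costs proves the lemma. $\square$

### A.3 Proof of Proposition 3.1

Write $w_k=w(\tau_k(t))$. Let GOOD be the event that $|\hat\mu_k(t)-\mu_k|\le w_k$ for all $k$ and all $t\le T$.

**Lemma A.6 (Concentration).** *GOOD fails with probability at most $2/(KT)$.*

*Proof.* By Hoeffding's inequality, $D_n^2\le\Lambda/n$ for all arms and all $1\le n\le T$, except with probability $2KTe^{-\Lambda}$.

When $M_k\ge1$, the conditional mean of $e^{-\eta_k}$ is at most $e^{-p/2}$. So $\exp(p\tau_k/2-N_k)$ is a supermartingale. By Ville's inequality, $N_k\ge p\tau_k/2-\Lambda$ for all arms and rounds, except with probability $Ke^{-\Lambda}$.

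Outside these two events,
$$D_n^2\le\min\{1,\Lambda/n\}\le\frac{3\Lambda}{n+2\Lambda}\le w_k^2.\qquad\square$$

**Lemma A.7 (Few arms are left empty).** *On GOOD, $\mathbf M(t)\in\mathcal M_{\nu^*}$ for all $t\le T$.*

*Proof.* On GOOD, $\mu_k+4w_k\le U_k\le\mu_k+6.5w_k$. The ratio $w(\tau+1)/w(\tau)$ increases with $\tau$ and lies in $[\sqrt{4/5},1]$. We show by induction on $t$ that
$$w_a\le2w_b+(\mu_b-\mu_a)_+\quad\text{for all arms }a,b.\tag{7}$$
All widths are equal at $t=1$. For the inductive step there are three cases.

- If $b$ is not played, the right side is unchanged and the left side does not increase.
- If $b$ is played and $a$ is not, then $U_a\le U_b$, so $w_a\le\frac{13}8w_b+(\mu_b-\mu_a)_+$. Since $\frac{13}8\sqrt{5/4}<2$, (7) holds after the update.
- If both are played and $\tau_a\ge\tau_b$, then $w_a\le w_b$ after the update. If both are played and $\tau_a<\tau_b$, then $w_a$ is multiplied by a smaller factor than $w_b$, and both factors are at most $1$. This preserves (7).

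If no used arm is empty, the lemma is immediate. Suppose that $b\in\mathcal S$ is empty and that $(a,m)$ is surplus with $m\ge2$. Optimality gives $\mu_ad(m)\le p\mu_b$. By (7), the index of $(a,m)$ is at most
$$d(m)\big(\max\{\mu_a,\mu_b\}+2w_b\big)\le p(\mu_b+2w_b)<pU_b .$$
This is impossible, because $(b,1)$ is free. So every surplus slot is a first slot, and there are at least as many of these as missing first slots. $\square$

**Proof of (2).** The failure of GOOD contributes at most $2$. On GOOD, Lemmas A.4 and A.7 allow $\epsilon_k=r_k$ on $\mathcal S$ and $\epsilon_k=\delta_k$ elsewhere.

An empty used arm has $U_k\ge\mu_k$ on GOOD, and hence $\phi_k=0$. By Lemma A.5, each used arm contributes at most $CB_k(r_k)$.

For an unused arm,
$$\phi_k\le2pM_k(D_n-\delta_k/16)_++2p(5.5w_k-\delta_k/16)_+\mathbf 1\{M_k\ge1\}.$$
The first term contributes at most $C/\delta_k$ by Lemma A.2. For the second, each value of $\tau_k$ occurs in at most one round with $M_k\ge1$, and $w(\tau)^2\le6\Lambda/(p(\tau+1))$. By (4), it contributes at most $C\Lambda/\delta_k$. This proves (2).

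**Proof of (3).** Since $r_k\ge r$, we have $\sum_{\mathcal S}B_k(r_k)\le K/r+\min\{K/p,M/r\}$.

Used arms have mean at least $\theta$, so the unused arms are the $\nu^*$ worst ones. Let $b$ attain the minimum defining $\theta$. If $M_b^*=1$, then $\theta=\mu_{(\nu^*+1)}$, and the $\delta_k$ are the $\Delta_{(j)}$. If $M_b^*\ge2$, moving a player from $b$ to an unused arm $k$ costs $p\delta_k$ and gives an element of $\mathcal M_{\nu^*-1}$. Hence $1/\delta_k\le p/\Delta^{(\nu^*)}$. Either way, (3) follows.

**The case $\nu^*=0$, $Mp\le K/2$.** If $M=K$ or $p\ge1/10$, (3) already gives $CK/r$. Otherwise let $a$ be a most loaded arm of $\mathbf M^*$, and let $b\ne a$ be a least loaded one. Then $M_a^*\ge2$ and $(M_b^*+1)p\le0.6$, so $M_b^*<L$ and $d(M_b^*+1)\ge0.16p$. We claim that
$$\mu_ad(M_a^*)-\mu_bd(M_b^*+1)\le4p^2 .$$
If $M_a^*<L$, this follows from $\mu_ad(M_a^*+1)\le\mu_bd(M_b^*)$ and Lemma A.1. If $M_a^*=L$, it follows from $d(L)\le2p^2$.

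Moving a player from $a$ to $b$ leaves no arm empty. So $r\le r_b\le25p$, and $K/p\le25K/r$.

**Number of changes.** The assignment changes only when some $\hat\mu_k$ or $\tilde w(\tau_k)$ does. Each of them changes at most $C\log(2T)$ times. $\square$

### A.4 Proof of Proposition 3.2

Let $H=hpT$, $\zeta_0=0$ and $\zeta_n=\sqrt{2\log_+(H/n)/n}$. Since $f\le4\log_+$, Pinsker's inequality gives $U_k-\hat\mu_k\le\zeta_n$ for $t\le T$. Every error is therefore at most $D_n+\zeta_n$. By (4),
$$\sum_n\zeta_n\le C\sqrt H,\qquad\sum_n(\zeta_n-y)_+\le\frac{C\log(e+Hy^2)}y.\tag{8}$$
The second bound uses $\log_+(H/n)\le\log_+(Hy^2)+\log_+(y^{-2}/n)$.

Let $\xi_k(t)$ be the common error of the missing slots of arm $k$, and set $\xi_k(t)=0$ if there are none.

**Lemma A.8 (Underestimation).** *For all $x,y>0$,*
$$\sum_{t\ge1}\mathbb P\big(U_k(t)<\mu_k-x\big)\le\frac{C\mu_k}{hpx^2},\qquad\mathbb E\sum_tp\big(\xi_k(t)-y\big)_+\le\frac{C\mu_k}{hy}.$$

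*Proof.* Drop the index $k$. For the first bound we may assume $x<\mu<1$, as the probabilities vanish otherwise. Chernoff's bound, with Doob's inequality for the reverse martingale $\hat\mu_n$, gives
$$\mathbb P\big(\exists n\ge N:\ \hat\mu_n\le\mu,\ \mathrm{kl}(\hat\mu_n,\mu)\ge z\big)\le e^{-Nz}.$$
Given $z>0$, cut $[N,2N]$ into $\lceil z\rceil$ equal intervals. The endpoints of each have ratio at most $1+1/z$, and $z/(1+1/z)\ge z-1$. A union bound gives
$$\mathbb P\big(\exists n\in[N,2N]:\ \hat\mu_n\le\mu,\ n\,\mathrm{kl}(\hat\mu_n,\mu)\ge z\big)\le(1+z)e^{1-z}.\tag{9}$$

Put $\kappa=x^2/(2\mu)\le\mathrm{kl}(\mu-x,\mu)$. If $U(t)<\mu-x$, then $n\ge1$, $\hat\mu_n<\mu-x$, and
$$n\,\mathrm{kl}(\hat\mu_n,\mu)\ge n\,\mathrm{kl}(\hat\mu_n,\mu-x)+n\,\mathrm{kl}(\mu-x,\mu)\ge f(hpt/n)+n\kappa .$$
Apply (9) with $z=f_t+N\kappa$, where $f_t=f(hpt/(2N))$. We have $1+z\le(1+f_t)(1+N\kappa)$, and
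$$\sum_{t\ge1}(1+f_t)e^{-f_t}\le\frac{2N}{hp}\int_0^\infty\frac{4e^{-\log_+u}}{(1+\log_+u)^2}\,du=\frac{16N}{hp}.$$
Summing over $N=1,2,4,\dots$ bounds the first series by
$$\frac C{hp}\sum_NN(1+N\kappa)e^{-N\kappa}\le\frac C{hp\kappa}.$$

For the second bound, treat the rounds with $M_k<h$ by integrating the first bound over $x\ge y$. In the other rounds, $p\le pM_k/h$ and $\xi_k\le D_n\mathbf 1\{n\ge1\}$, so Lemma A.2 applies. $\square$

**Proof of (a).** If $MpT\le K$, then $\Phi=MpT\ge R_T$. Otherwise $H\ge1$. The bounds $H\le2MpT/K$ and $H\le T^{2/3}+pT$ then give $K\sqrt H\le\sqrt2\,\Phi$. So it suffices to prove $R_T\le CK\sqrt H$. We use Lemma A.3 with $\boldsymbol\epsilon=0$, and put $y=H^{-1/2}$.

*Case 1: $h\ge M/K$.* In every round,
$$\phi_k\le2p(M_k+M_k^*)y+2pM_k\big[(D_n-y)_++\zeta_n\big]+2pM_k^*(\xi_k-y)_+ .$$
Lemma A.2, (8) and Lemma A.8 give
$$R_T\le\frac{4MpT}{\sqrt H}+CK\sqrt H+\frac{CM}h\sqrt H\le CK\sqrt H .$$

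*Case 2: $h\ge T^{-1/3}/p$.* Now $T/H\le\sqrt H$ and $pT\le H$. Fix $k$ and split the rounds into four classes. If $\mu_k=0$, only the second class has a nonzero cost.

1. *Rounds with $n\ge H$.* Here $\zeta_n=0$, so errors are at most $\bar D=\sup_{i\ge H}D_i$. Doob's inequality gives $\mathbb E\bar D^2\le4\mu_k/H$. Maximizing over $j_k$ gives $\phi_k\le2p\bar D+24\bar D^2/\mu_k$. The cost is at most $C(pT/\sqrt H+T/H)$.
2. *Rounds with $n<H$ and $j_k\le M_k$.* Here $\phi_k\le2pM_k(D_n+\zeta_n)$, and $\mathbb ED_n\le n^{-1/2}$ for $n\ge1$. By Lemma A.2 and (8), the cost is at most $C\sqrt H$.
3. *Other rounds with $j_k=1$.* Since $j_k>M_k$, the slot is missing, and $\phi_k\le2py+2p(\xi_k-y)_+$. By Lemma A.8, the cost is at most $C\sqrt H$.
4. *Other rounds with $j_k\ge2$.* The slots are missing and $j_k>M_k^*/2$. So $\phi_k\le2pM_k^*(\xi_k-\mu_kpM_k^*/192)_+$. By Lemma A.8, the cost is at most $C/(hp)=CT/H$.

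Each class costs at most $C\sqrt H$, which proves (a).

**Proof of (b).** If $T<p^{-3}$, then $\Phi\le2K/p$ and (a) suffices. Otherwise $h=1$. Take $\epsilon_k=\rho_k$ on $\mathcal S$ and $\epsilon_k=\delta_k$ elsewhere.

For $k\in\mathcal S$, Lemma A.5 covers the rounds with $M_k\ge1$. By Lemma A.8, the rounds with $M_k=0$ cost at most $CM_k^*\mu_k/y_k(M_k^*)\le CB_k(\epsilon_k)$.

For $k\notin\mathcal S$,
$$\phi_k\le2pM_k\big[(D_n-\epsilon_k/16)_++(\zeta_n-\epsilon_k/16)_+\big].$$
By Lemma A.2 and (8), the cost is at most $C\log(e+pT\epsilon_k^2)/\epsilon_k$. This proves the displayed bound.

Without uniqueness, let $\Gamma_{\min}$ be the smallest positive one-round regret. (If there is none, $R_T=0$.) Compare each $\mathbf M(t)$ with an optimal assignment nearest to it in $\ell_1$. Every pair then has $\Gamma_{ab}>0$, since otherwise the move from $b$ to $a$ would give a nearer optimum. So $\epsilon_k=\min\{1,\Gamma_{\min}/p\}$ is admissible. Summing the above costs over the finitely many optima gives $O(\log T)$.

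**Proof of (c).** Since $h=1$ for large $T$, we may consider a single infinite run. We first show that unused arms eventually displace only slots of value close to $p\theta$.

*Step 1: almost surely, $\limsup_tU_k(t)\le\theta$ for each $k\notin\mathcal S$.* We may assume $\theta<1$. Fix $\theta'\in(\theta,1)$.

By (b), the expected number of suboptimal rounds up to $t$ is $O(\log t)$. Markov's inequality and the Borel–Cantelli lemma along $t=2^i$ show that this number is almost surely $o(t)$. By the martingale strong law, every $b\in\mathcal S$ eventually has $N_b(t)\ge pt/2$. Hence $\hat\mu_b(t)$ and $U_b(t)$ tend to $\mu_b$.

For large $t$, choose $s\in[t/2,t]$ with $\mathbf M(s)=\mathbf M^*$. At round $s$, the slot $(k,1)$ is free, while some occupied slot has index $p\theta+o(1)$. So $U_k(s)<\theta'$ for large $t$. With $n=N_k(s)$, this gives
$$f(ps/n)/n\le\mathrm{kl}(\hat\mu_k(s),\theta')\le\mathrm{kl}(0,\theta').$$
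This forces $n\to\infty$, and therefore $\hat\mu_k\to\mu_k$. Since $N_k(t)\ge n$ and $f(2x)\le f(x)+3$,
$$\mathrm{kl}(\hat\mu_k(t),U_k(t))\le\frac{f(ps/n)+3}n\le\mathrm{kl}(\mu_k,\theta')+o(1).$$
Thus $\limsup_tU_k(t)\le\theta'$. Let $\theta'$ decrease to $\theta$.

*Step 2: counting observations.* Fix $\varepsilon>0$ with $2p\varepsilon<\Gamma_{\min}$, so that $2\varepsilon<\delta_k$ for all $k\notin\mathcal S$. Call a round *regular* if every played arm has $|\hat\mu_k-\mu_k|\le\varepsilon$ and every arm has $U_k\ge\mu_k-\varepsilon$. The expected number of other rounds is finite, by Lemma A.2, Hoeffding's inequality and Lemma A.8.

In a regular round, missing slots and surplus slots with $m\ge2$ have error at most $\varepsilon$. Every pair has $\Gamma\ge\Gamma_{\min}$. By (6), each surplus slot is therefore the first slot of an unused arm $k$, and its pair satisfies
$$p\delta_k\le\Gamma\le p(U_k-\mu_k+\varepsilon).$$
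Hence $U_k\ge\theta-\varepsilon$, which implies
$$N_k(t)\le n_T:=f(T)/\mathrm{kl}(\mu_k+\varepsilon,\theta-\varepsilon).$$
In such a round, arm $k$ is observed with probability $p$. Its $(n+1)$-th observation occurs after round $n$. So the expected sum of these losses is at most
$$\sum_{0\le n\le n_T}\mathbb E\sup_{t>n}\big(U_k(t)-\mu_k+\varepsilon\big)_+ .$$
By Step 1 and dominated convergence, the terms have limit at most $\delta_k+\varepsilon$. The sum is thus at most $(\delta_k+\varepsilon+o(1))n_T$. Since $f(T)\sim\log T$, summing over $k\notin\mathcal S$ and letting $\varepsilon\to0$ proves (c). $\square$

## Appendix B. Proofs of the lower bounds

We use a standard inequality (Garivier et al., 2019). Suppose two Bernoulli instances differ only on arm $k$, with means $\mu_k$ and $\mu_k'$. If $W\in[0,1]$ is a function of $\mathbf M(1),\dots,\mathbf M(t)$, then
$$\mathrm{kl}(\mathbb EW,\mathbb E'W)\le\mathbb E[N_k(t)]\,\mathrm{kl}(\mu_k,\mu_k').\tag{10}$$

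### B.1 A family of hard instances

Assume $K\ge3$ and $K\le M\le K/(20p)$. Fix the price $\lambda=p/4$. Put $\beta_0=0$, and $\beta_m=\lambda/d(m)$ for $1\le m\le1/(4p)$. For positive indices in this range, Lemma A.1 gives
$$d(m)\ge\frac{9p}{16},\qquad\frac14\le\beta_m\le\frac49,\qquad\frac p{12}\le\beta_{m+1}-\beta_m\le2p .$$
For a mean $a$, and integers $x,x'$ between $0$ and $\min\{L,M\}$, define
$$\ell_a(x)=\max_{x'}\big[ag(x')-\lambda x'\big]-\big[ag(x)-\lambda x\big]\ge0 .$$
The increments $\ell_a(x)-\ell_a(x-1)=\lambda-ad(x)$ are nondecreasing. So $\ell_a(m)=0$ when $\beta_m\le a\le\beta_{m+1}$. All assignments have $M$ players, so for any $\mathbf M'\in\mathcal M$ the one-round regret of $\mathbf M$ is at least
$$\sum_k\ell_{\mu_k}(M_k)-\sum_k\ell_{\mu_k}(M_k').\tag{11}$$

Let $q=\lfloor K/3\rfloor\ge K/5$. Choose integers $1\le s\le q$, $u\ge0$ and $b\ge1$ with $2qu+sb\le M$ and $u+b\le L$. Choose $a_-<a_+$ in $[1/8,3/4]$, and write $\ell_\pm=\ell_{a_\pm}$. Each $G\subseteq[2q]$ of size $s-1$ or $s$ defines an instance as follows.

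- An arm $k\le2q$ has mean $a_+$ if $k\in G$, and mean $a_-$ otherwise.
- Spread $M-2qu-sb$ players as evenly as possible over the arms $k>2q$, and call the loads $m_k$. Arm $K$ has mean $\beta_{m_K+1}$. Every other arm $k>2q$ has mean $(\beta_{m_k}+\beta_{m_k+1})/2$.

These means are well defined, because $m_k+1\le5M/K\le1/(4p)$. They satisfy $\ell_{\mu_k}(m_k)=0$ for $k>2q$.

**Lemma B.1.** *Suppose that, for some $\alpha>0$ and $0<\gamma\le\alpha b$:*

1. *$\ell_-(u)=\ell_+(u+b)=0$;*
2. *$\ell_-(x)\ge\alpha(x-u)_+$ for all $x$, and $\ell_-(u+b)\le5\alpha b/4$;*
3. *$\ell_+(x)\ge\gamma$ for $x\le u+7b/8$.*

*Then, for every algorithm, some instance of the family has*
$$R_T\ge c\,s\gamma\min\Big\{T,\ \frac1{p(u+bs/K)(a_+-a_-)^2}\Big\}.$$

*Proof.* Let $T_0=1/[4000p(u+bs/K)(a_+-a_-)^2]$ and $T'=\min\{T,\lceil T_0\rceil\}$. Suppose that the first $T'$ rounds have regret at most $s\gamma T'/20$ on every instance of the family. It suffices to derive a contradiction.

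Let $Y_k=\sum_{t\le T'}(M_k(t)-u)_+$. Let $W_k$ be the fraction of these rounds with $M_k(t)>u+7b/8$.

Fix $G$ of size $s-1$. The set $J=[2q]\setminus G$ has at least $q+1\ge\max\{2,s,K/3\}$ elements. Let $\mathbf M'$ put $u+b$ players on each arm of $G$ and on one arm of $J$, $u$ players on the other arms of $J$, and $m_k$ players on each $k>2q$. By (11),
$$\alpha\sum_{k\in J}\mathbb E_GY_k\le\frac{s\gamma T'}{20}+\frac{5\alpha bT'}4 .$$
Consequently,
$$\frac1{|J|}\sum_{k\in J}\mathbb E_GY_k\le bT'\min\Big\{\frac{27}{40},\frac{4s}K\Big\}.\tag{12}$$
The average of $\mathbb E_GW_k$ over $J$ is thus at most $\frac87\cdot\frac{27}{40}<0.8$.

Apply (10) to $G$ and $G\cup\{k\}$ at time $T'$. Its right side is zero if $T'=1$. Otherwise $T'\le2T_0$, and the right side is at most
$$10p(uT'+\mathbb E_GY_k)(a_+-a_-)^2 .$$
By (12), its average over $J$ is at most $1/50$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_{G\cup\{k\}}W_k$ over $J$ is at most $0.9$.

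Averaging over $G$, we find a set $G'$ of size $s$ with $\sum_{k\in G'}\mathbb E_{G'}(1-W_k)\ge s/10$. On this instance, some assignment makes the second sum in (11) vanish. By condition 3, the regret is at least $s\gamma T'/10$, a contradiction. $\square$

### B.2 Proof of Lemma 4.1

Take $s=q$, $b=1$ and $a_\pm=\beta_{u+1}\pm\delta$, where $0<\delta\le p/24$ and $(u+1)K\le M$. The conditions of Lemma B.1 hold with $\alpha=\gamma=\delta d(u+1)$. Some instance therefore has
$$R_T\ge c\min\Big\{Kp\delta T,\ \frac K{(u+1)\delta}\Big\}.\tag{13}$$
Choosing $u=m$ and $\delta=4r_0$ gives the claimed regret. It remains to check that every instance of the family has the stated properties.

The slot $(K,m_K+1)$ has value $\lambda$. By the spacing of the $\beta_m$ and Lemma A.1, every other slot has value at distance at least $p\delta/2$ from $\lambda$. The optimum occupies the slots above $\lambda$, together with $(K,m_K+1)$ when $|G|=s-1$. All its loads are at least $m$, because $M\ge(m+1)K$.

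Occupied and free slots differ in value by at least $p\delta/2$. A perturbation of sup-norm less than $\delta/4$ therefore leaves the optimum unchanged. Hence $r\ge r_0$ and $\rho_k\ge r_0$ for all $k$. $\square$

### B.3 Proof of Lemma 4.2, and the need for two tunings

A surplus slot $(k,m)$ with $k\notin\mathcal S$ has loss at least $d(m)\delta_k$. Hence $R_T\ge\sum_{k\notin\mathcal S}\delta_k\mathbb EN_k(T)$.

Fix $k\notin\mathcal S$, and raise its mean to $\mu_k'\in(\theta,1)$. Let $W$ be the fraction of rounds in which $k$ is empty. In the new instance, each such round costs at least $p(\mu_k'-\theta)$. Uniform goodness gives $\mathbb EW\to1$, and $\mathbb E'W=o(T^{\alpha-1})$ for all $\alpha>0$.

Since $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$, (10) yields
$$\liminf_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}\ge\frac1{\mathrm{kl}(\mu_k,\mu_k')}.$$
Let $\mu_k'$ decrease to $\theta$, and sum over $k$. $\square$

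**The two guarantees cannot be merged.** Take $K=M=2$, $p=1/4$ and $\boldsymbol\mu^\pm=(1/2,1/4\pm x)$, with $x=c_0\sqrt{\log T/T}$. Let $W$ be the fraction of rounds in which arm $2$ is empty.

Under $\boldsymbol\mu^+$ we have $\nu^*=0$ and $r=1$. An algorithm satisfying (3) therefore has $\mathbb E^+W\le C/(xT)$. By (10), $\mathrm{kl}(\mathbb E^-W,\mathbb E^+W)\le Cc_0^2\log T$. For small $c_0$ and large $T$, this forces $\mathbb E^-W\le1/2$. The regret under $\boldsymbol\mu^-$ is then at least $pxT/2$. This has order $\sqrt{T\log T}$, whereas $\Phi$ has order $\sqrt T$.

### B.4 Proof of Lemma 4.3

We show that, for each $z\in(0,1/8]$, some instance has
$$R_T\ge c\min\Big\{zMpT,\ \ zK\max\{z,p\}\,T,\ \ \frac Kz\Big\}.\tag{14}$$
For $z\le p$, this follows from (13) with $u=0$ and $\delta=z/24$.

For $z>p$, take
$$u=0,\quad b=\min\{M,\lfloor z/p\rfloor\},\quad s=\min\{q,\lfloor M/b\rfloor\},\quad a_-=\tfrac14-z,\quad\alpha=pz,\quad\gamma=\frac{pzb}{3072}.$$
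Then $\ell_-(x)=pzx+a_-(px-g(x))$, and $0\le px-g(x)\le p^2x^2$. Since $pb\le z$, the conditions of Lemma B.1 on $\ell_-$ hold. We choose $a_+$ according to two cases.

- If $z<Mp$, take $a_+=\beta_{b+1}$. Then $\ell_+(b)=0$ and $pb\ge z/2$. For $x\le7b/8$,
$$\ell_+(x)=a_+\sum_{i=x+1}^b\big(d(i)-d(b+1)\big)\ge\frac{p^2}{24}\Big(\frac b8\Big)^2\ge\gamma .$$
- If $z\ge Mp$, then $b=M$, and we take $a_+=\beta_M+z$. On its domain $\{0,\dots,M\}$, the function $\ell_+$ decreases by at least $9pz/16$ at each step. So $\ell_+(b)=0$, and $\ell_+(x)\ge\gamma$ for $x\le7b/8$.

In both cases $a_+-a_-\le4z$, and Lemma B.1 gives $R_T\ge c\min\{zspbT,\ K/z\}$. If $s=\lfloor M/b\rfloor$, then $spb\ge Mp/2$. Otherwise $s=q$ and $b<M$, so $spb\ge Kz/10$. This proves (14).

Finally, take $z=\min\{1/8,K/\Phi\}$, so that $K/z\ge\Phi$. If $z=1/8$, the other two terms of (14) are at least $MpT/8\ge\Phi/8$. If $z=K/\Phi$, they equal
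$$\frac{KMpT}\Phi\ge\Phi\qquad\text{and}\qquad\max\Big\{\frac{K^3T}{\Phi^2},\frac{K^2pT}\Phi\Big\}\ge\frac\Phi8 .$$
The last inequality uses $\Phi\le2K\max\{T^{1/3},\sqrt{pT}\}$. $\square$
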